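# A Sharp Threshold for Spectral Fidelity in Multi-Source Wasserstein Graph Fusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-source graph learning fuses the signal distributions of several networks into one nominal distribution. The Wasserstein barycenter has been proposed for this task because it is expected to retain the geometry of the sources. We ask whether it does so in the most favorable case, where every source Laplacian is within a factor $e^{\pm\delta}$ of one target Laplacian on $N$ nodes. Pooling then reproduces the variance of every linear measurement within the same factor. The barycenter instead undergoes a phase transition. If $\delta\log\log N\to\tau$, the worst-case factor by which it underestimates a variance tends to $\sec^2(\tau/\pi)$ for $\tau<\pi^2/2$, and to infinity otherwise. The upper bound allows arbitrary edge weights and any number of sources. It is attained by two sources with the same edges and nearly equal weights. For small fixed $\delta$ and condition number at most $N$, the worst-case factor grows as a power of $N$, with exponent $\exp(-\pi^2/(2\delta)+O(\log(1/\delta)))$. Below the threshold, the learned graph has excess target risk $O(\delta^2)$ per node.**

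***Index Terms*—Graph signal processing, Wasserstein barycenter, spectral similarity, Loewner order, multi-source learning.**

## I. Introduction

Brain connectomes, sensor networks and other relational systems are often observed only through signals on their nodes. The smooth signal model treats these signals as Gaussian, with the graph Laplacian as precision matrix, and so turns topology inference into likelihood maximization [1], [2]. When the data come from several related networks, their covariances must be combined before a graph is fitted.

The Wasserstein barycenter [3] is an attractive way to combine them. Lau and Liu [4] used it as the center of an ambiguity set. Haasler and Frossard [5] used its precision matrix as a mean of graphs, and found experimentally that this mean retains local and global structure. Peng, Xia, Zhong and Shen [6] made it the nominal distribution of a robust Laplacian estimator. They argue that pooling inflates the covariance, and prove in two Gaussian models that the pooled law stays away from the population barycenter. That comparison takes the barycenter as the reference. It leaves open whether the barycenter is faithful to a graph on which all sources nearly agree.

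The standard notion of agreement between graphs is spectral similarity [7], which compares Laplacian quadratic forms multiplicatively. It also controls the likelihood in the smooth signal model [8]. Pooling preserves it, and the barycentric covariance is at most the pooled one [9], so the issue is a lower bound. Bhatia, Jain and Lim [9] showed that the Wasserstein mean is not monotone, which rules out the obvious argument. The lower bounds we know of either use the smallest eigenvalues of the sources [10]–[12] or are affine in their inverses [13]. Both lose a factor of the order of the condition number $\kappa$, which is unbounded even for graphs on three nodes.

This paper determines how much is really lost. Its contributions are the following.

*(i) A sharp threshold.* If $\delta\log\log N\to\tau$, the worst-case loss tends to $\sec^2(\tau/\pi)$ when $\tau<\pi^2/2$ and diverges otherwise (Theorem IV.2). No assumption is made on edge weights, fusion weights or the number of sources.

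*(ii) A reverse Loewner inequality.* For arbitrary $\delta$-similar covariances with small $\delta$, the factor $\kappa$ improves to $\delta^{-2}\kappa^{C\exp(-\pi^2/(2\delta))}$ (Theorem III.1). The exponent is optimal up to a factor $O(\delta^{-4})$.

*(iii) Collapse under a common topology.* For every fixed $\delta>0$, two reweightings of one graph by factors in $[e^{-\delta},e^\delta]$ can have a barycenter that underestimates a variance by a power of $N$ (Corollary IV.1).

*(iv) A risk bound.* Below the threshold, the maximum-likelihood graph fitted to the barycenter has excess target risk $O(\delta^2)$ per node (Corollary III.1).

The underlying logarithm is that of triangular truncation, which also appears in perturbation bounds for matrix square roots [14] and Cholesky factors [15]. Our matrix example adapts McIntosh's idea of combining a geometric grading with a symbol whose conjugate function is large [16], [17, Sec. 3]. It uses Newman's geometric clustering of poles [18]. The main new steps are a sharp angle estimate for the full nonlinear barycenter, and a realization of graded banded $K\times K$ matrices by graphs whose size is only exponential in $K$.

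Section II formulates the problem. Section III proves the upper bounds, Section IV proves the lower bounds and the threshold, and Section V discusses limitations. The longer proofs are in the appendices.

## II. Signal Models and Problem Formulation

We first fix the signal model, then recall the barycenter, and finally define the quantity to be studied.

### A. Graph Signal Model

All graphs are connected and undirected, with nonnegative edge weights. We regard a Laplacian $L$ as a positive definite operator on $\mathbf 1^\perp$. Its smooth signals have law $\mathcal N(0,L^{-1})$ on that space. The likelihood risk of $L$ under a covariance $\Sigma$ is
$$R_\Sigma(L)=\operatorname{tr}(\Sigma L)-\log\det L .$$
The target is $L_0$, the sources are $L_1,\dots,L_M$, and $\Sigma_m=L_m^{-1}$. We write $\kappa(A)$ for the condition number of $A$, and $\kappa=\kappa(L_0)$.

The norm $\|\cdot\|$ is Euclidean or spectral. The letters $C,c$ and the notation $O(\cdot)$ refer to absolute constants. Except in Definition II.2 and Theorem IV.2, we assume $0<\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. We set
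$$\omega(\delta)=e^{-\pi^2/(2\delta)}.$$

### B. Wasserstein Barycenter and Transport Maps

For $A,B\succ0$, the geometric mean $A\#B$ is the unique $X\succ0$ with $XA^{-1}X=B$. It is monotone in both arguments, and $(aA)\#(bB)=\sqrt{ab}\,(A\#B)$ [19, Ch. 4].

Given a probability vector $\boldsymbol\lambda$, the Wasserstein barycenter of the source laws is $\mathcal N(0,\bar\Sigma)$, where $\bar\Sigma$ is the unique positive definite solution [3], [9] of
$$\sum_{m=1}^M\lambda_mT_m=I,\qquad T_m=\bar\Sigma^{-1}\#\Sigma_m. \tag{1}$$
Thus $T_m\bar\Sigma T_m=\Sigma_m$. Expanding $\sum_m\lambda_m(T_m-I)\bar\Sigma(T_m-I)\succeq0$ gives
$$\bar\Sigma\preceq\sum_m\lambda_m\Sigma_m. \tag{2}$$
For two sources with equal weights, (1) is solved by
$$\bar\Sigma=\tfrac14(I+T)L_1^{-1}(I+T),\qquad T=L_1\#L_2^{-1}. \tag{3}$$

### C. Spectral Distortion

Write $A\approx_\delta B$ if $e^{-\delta}B\preceq A\preceq e^\delta B$.

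**Definition II.1 (Similar Sources).** A family is *$\delta$-similar* if $L_m\approx_\delta L_0$ for all $m$. It is *edgewise $\delta$-similar* if its weights satisfy $e^{-\delta}w_{0,uv}\le w_{m,uv}\le e^\delta w_{0,uv}$ for all $m,u,v$.

The second condition implies the first and forces a common edge set.

**Definition II.2 (Distortion).** The distortion of a family is
$$D=\max_{\phi\ne0}\frac{\phi^T\Sigma_0\phi}{\phi^T\bar\Sigma\phi}=\max_{f\ne0}\frac{f^T\bar\Sigma^{-1}f}{f^TL_0f}.$$
Let $D^\star(N,\delta)$ be its supremum over all $M$, all $\boldsymbol\lambda$ and all $\delta$-similar families on at most $N$ nodes. Let $D_2^\star(N,\delta)$ be the same supremum restricted to edgewise $\delta$-similar families with two equally weighted sources.

By (2), a $\delta$-similar family satisfies $D^{-1}\Sigma_0\preceq\bar\Sigma\preceq e^\delta\Sigma_0$. Hence $D$ decides whether the nominal covariance of [6], or equivalently the graph mean of [5], is a spectral approximation of the target.

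## III. Spectral Fidelity of Barycentric Fusion

The maps $T_m$ are positive in the Euclidean inner product. After whitening by the target covariance, however, the maps $T_mT_0^{-1}$ defined below can act as large rotations, and an average of rotated vectors can be short. This section bounds the angle of rotation and derives the consequences.

### A. Rotation of the Transport Maps

**Lemma III.1.** *Let $G\succ0$ and $V$ be real $d\times d$ matrices, and put $U(z)=G^{-z/2}VG^{z/2}$. Suppose that $\|V-I\|\le\delta$ and $U(1)U(1)^T\approx_\delta I$. Then $\|U(1)-I\|_F\le C\delta\sqrt d$. Moreover, if $0<\theta\le1$ and $\alpha=\frac\delta\pi\log\frac1\theta\le\frac\pi2$, then every real unit vector $v$ satisfies*
$$v^TU(1-\theta)v\ge\cos\alpha-C\delta. \tag{4}$$

[The proof is in Appendix A.]

To apply the lemma to a $\delta$-similar family, put
$$T_0=\bar\Sigma^{-1}\#\Sigma_0,\qquad V_m=T_mT_0^{-1},\qquad U_m(z)=\Sigma_0^{-z/2}V_m\Sigma_0^{z/2}.$$
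Monotonicity gives $T_m\approx_{\delta/2}T_0$. Averaging with (1) gives $T_0\approx_{\delta/2}I$. Therefore $\|V_m-I\|\le(e^{\delta/2}-1)e^\delta\le\delta$. We also have
$$V_m\Sigma_0V_m^T=\Sigma_m, \tag{5}$$
so each $U_m$ satisfies the hypotheses.

By (1), the average $\bar U=\sum_m\lambda_mU_m$ equals $\Sigma_0^{-z/2}T_0^{-1}\Sigma_0^{z/2}$. Consequently
$$\bar U(1)\bar U(1)^T=\Sigma_0^{-1/2}\bar\Sigma\,\Sigma_0^{-1/2},\qquad D^{-1/2}=\sigma_{\min}(\bar U(1)). \tag{6}$$
Both conclusions of Lemma III.1 pass to $\bar U$ by averaging.

### B. Distortion Bounds

**Theorem III.1.** *Consider a $\delta$-similar family with any $M$ and $\boldsymbol\lambda$.*

*(i) Even if the $L_m$ are arbitrary positive definite matrices,*
$$D\le\delta^{-2}\kappa^{C\omega(\delta)}.$$

*(ii) If they are Laplacians on at most $N$ nodes, where $N\ge3$ and $\delta\log\log N\le\pi^2/2$, then*
$$D^{-1/2}\ge\cos\Bigl(\frac\delta\pi\log\log N\Bigr)-C\delta\log\frac1\delta .$$

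*Proof.* (i) Choose $\alpha=\pi/2-C'\delta$, with $C'$ so large that the right side of (4) is at least $\delta$. Then $\theta=e^{\pi C'}\omega(\delta)$ and $\sigma_{\min}(\bar U(1-\theta))\ge\delta$. Since $\bar U(1)=\Sigma_0^{-\theta/2}\bar U(1-\theta)\Sigma_0^{\theta/2}$, equation (6) gives $D^{-1/2}\ge\delta\kappa^{-\theta/2}$.

(ii) Let $a_{uv}=\mathbf e_u-\mathbf e_v$. The potential $\Sigma_ma_{uv}$ has zero sum. By the maximum principle, it is largest at $u$ and smallest at $v$. Each of its entries is therefore at most $a_{uv}^T\Sigma_ma_{uv}$ in absolute value. Writing $L_0=\sum_{u<v}w_{0,uv}a_{uv}a_{uv}^T$, we obtain
$$\|L_0\Sigma_m\|\le\sqrt{2N}\operatorname{tr}(L_0\Sigma_m)\le\sqrt2\,e^\delta N^{3/2}. \tag{7}$$
By (5), $U_m(2)=L_0\Sigma_mV_m^{-T}$, so $\|U_m(2)\|\le N^3$.

The norm of the entire function $U_m(z)$ depends only on $\operatorname{Re}z$, and is at most $2$ at $z=0$ and $z=1$. The three-lines theorem bounds it by $2e^{3/2}$ on the strip $0\le\operatorname{Re}z\le1+1/(2\log N)$. Cauchy's estimate then gives $\|U_m'(x)\|\le C\log N$ for $x\in[1/2,1]$.

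Take $\theta=\delta/\log N$. Then $\|\bar U(1)-\bar U(1-\theta)\|\le C\delta$ and
$$\alpha=\frac\delta\pi\Bigl(\log\log N+\log\frac1\delta\Bigr).$$
If $\alpha\le\pi/2$, the claim follows from (4) and (6). Otherwise its right side is negative for $C\ge1$. $\square$

**Remark III.1.** The graph structure enters only through (7). Part (i) also applies to empirical source covariances, on the event that they are $\delta$-similar to $\Sigma_0$.

### C. Excess Risk of the Learned Graph

Let $\hat L$ minimize $R_{\bar\Sigma}$ over graph Laplacians. This is the estimator of [6] with population covariances and with both penalties set to zero.

**Corollary III.1.** *For a $\delta$-similar family on $N$ nodes, put $D_+=\max(D,1)$. Then*
$$\frac{R_{\Sigma_0}(\hat L)-R_{\Sigma_0}(L_0)}{N-1}\le C\delta^2D_+\log(eD_+).$$
*In particular, for each $\tau<\pi^2/2$ and all sufficiently small $\delta$, the left side is $O_\tau(\delta^2)$ whenever $\delta\log\log N\le\tau$.*

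*Proof.* Put $X=\Sigma_0^{1/2}\hat L\Sigma_0^{1/2}$, $E=I-\bar U(1)\bar U(1)^T$, and $\psi(X)=\operatorname{tr}(X-I)-\log\det X$. The excess risk is $\psi(X)$. Comparing $\hat L$ with $L_0$ in the objective gives $\psi(X)\le\operatorname{tr}(E(X-I))$.

Let $t=1+1/D_+$ and $Y=I-tE$. By (6), $Y\succeq D_+^{-2}I$. Expanding $\psi(Y^{1/2}XY^{1/2})\ge0$ gives
$$t\operatorname{tr}(E(X-I))\le\psi(X)+\psi(Y).$$
Hence $\psi(X)\le D_+\psi(Y)$.

For $y\ge y_0$ and $0<y_0\le1$, we have $y-1-\log y\le(y-1)^2(1+\log(1/y_0))$. Thus $\psi(Y)\le4(1+2\log D_+)\|E\|_F^2$. Lemma III.1 and $\|\bar U(1)\|\le2$ give $\|E\|_F^2\le C\delta^2(N-1)$. The last assertion follows from Theorem III.1(ii). $\square$

## IV. Theoretical Limits of Barycentric Fusion

We now show that the rotation allowed by Lemma III.1 occurs. We construct it for matrices, transfer it to graphs, and combine the result with Section III.

For $A_1,A_2\succ0$, put $T=A_1\#A_2^{-1}$ and $\|f\|_A^2=f^TAf$, and define
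$$\chi(A_1,A_2)=\min_{f\ne0}\frac{\|(I+T)f\|_{A_1}}{2\|f\|_{A_1}}.$$
By (3), $\chi(L_1,L_2)^2$ is the smallest eigenvalue of $L_1^{1/2}\bar\Sigma L_1^{1/2}$. Two equally weighted $\delta$-similar sources therefore satisfy
$$D^{-1/2}\le e^{\delta/2}\chi(L_1,L_2). \tag{8}$$

### A. A Banded Pair with Prescribed Rotation

A matrix has bandwidth $b$ if its $(j,k)$ entry vanishes for $|j-k|>b$. For $\rho,\Gamma\ge2$ and $b\ge1$, let $\Lambda=\operatorname{diag}(\rho^{-1},\dots,\rho^{-K})$. Call a pair of symmetric $K\times K$ matrices *$(\rho,\Gamma,b)$-admissible* if both have bandwidth $b$ and
$$Q_1\approx_{2\delta-2\delta^2}Q_2,\qquad\Gamma^{-1}\Lambda^2\preceq Q_m\preceq\Gamma\Lambda^2\quad(m=1,2).$$
Its *cost* is $\ell=\log(\Gamma\rho^b/\delta)$.

**Lemma IV.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\alpha\in[0,\pi/2]$ and $\theta=c_0e^{-\pi\alpha/\delta}$. For every $K\ge1$ there is an admissible $K\times K$ pair of cost $O(\delta^{-4})$ with*
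$$\chi(Q_1,Q_2)\le\cos\alpha+2\theta^{-1}e^{-\theta K/2}.$$

[The proof is in Appendix B.]

### B. Realization by Graphs with a Common Topology

The matrices in Lemma IV.1 are not Laplacians. To obtain the exact threshold, we must realize them by graphs with $\log N$ essentially linear in $K$.

**Lemma IV.2.** *Let $(Q_1,Q_2)$ be an admissible $K\times K$ pair of cost $\ell$. If $\log N\ge CK\ell$, there is an edgewise $\delta$-similar family $(L_0;L_1,L_2)$ on at most $N$ nodes with $\kappa\le N$ and*
$$\chi(L_1,L_2)\le\chi(Q_1,Q_2)+e^{-K}.$$

[The proof is in Appendix C.]

**Theorem IV.1.** *There is an absolute constant $c_1>0$ with the following property. Let $\alpha\in[0,\pi/2]$ and $\theta=c_0e^{-\pi\alpha/\delta}$, and suppose that $K=\lfloor c_1\delta^4\log N\rfloor\ge1$. Some edgewise $\delta$-similar family with two equally weighted sources, at most $N$ nodes and $\kappa\le N$ satisfies*
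$$D^{-1/2}\le e^{\delta/2}\bigl(\cos\alpha+3\theta^{-1}e^{-\theta K/2}\bigr).$$

*Proof.* For small $c_1$, the pair in Lemma IV.1 satisfies $\log N\ge CK\ell$. Apply Lemma IV.2 and then (8). $\square$

### C. The Sharp Threshold

**Theorem IV.2.** *Let $\delta_N>0$ satisfy $\delta_N\log\log N\to\tau\in[0,\infty]$. Then*
$$\boxed{\;\lim_{N\to\infty}D^\star(N,\delta_N)=\lim_{N\to\infty}D_2^\star(N,\delta_N)=\begin{cases}\sec^2(\tau/\pi),&\tau<\pi^2/2,\\ \infty,&\tau\ge\pi^2/2.\end{cases}\;}$$

*Proof.* We always have $1\le D_2^\star\le D^\star$. For $\tau<\pi^2/2$, we have $\delta_N\to0$, and Theorem III.1(ii) gives $\limsup D^\star\le\sec^2(\tau/\pi)$. This also settles $\tau=0$.

Let $0<\tau\le\pi^2/2$ and fix $0\le\alpha<\tau/\pi$. In Theorem IV.1,
$$\theta=(\log N)^{-\pi\alpha/\tau+o(1)},\qquad K=(\log N)^{1-o(1)}.$$
Thus $\theta^{-1}e^{-\theta K/2}\to0$, and $\liminf D_2^\star\ge\sec^2\alpha$. Now let $\alpha\uparrow\tau/\pi$. The case $\tau>\pi^2/2$ follows because $D_2^\star$ is nondecreasing in $\delta$. $\square$

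**Corollary IV.1.** *Fix $\delta\le\delta_0$. For all sufficiently large $N$, the supremum of $D$ over $\delta$-similar families with at most $N$ nodes and $\kappa\le N$ lies between*
$$N^{c\delta^4\omega(\delta)}\quad\text{and}\quad N^{C\omega(\delta)}.$$
*The lower bound is achieved by two edgewise $\delta$-similar sources.*

*Proof.* Theorem IV.1 with $\alpha=\pi/2$ gives $D\ge e^{-\delta}\theta^2e^{\theta K}/9$, where $\theta=c_0\omega(\delta)$. Theorem III.1(i) gives the upper bound. $\square$

**Remark IV.1.** In all these examples the pooled covariance is within $e^{\pm\delta}$ of the target in every direction. This is consistent with the pooling bias theorems of [6], which measure distance to the barycenter. It shows that a large relative gap between the two fusion rules can be the barycenter's error.

**Remark IV.2.** General covariance matrices collapse much earlier than Laplacians. With target $Q_1\#Q_2$, Lemma IV.1 gives unbounded distortion in dimension $K$ as soon as $\delta\log K\to\tau>\pi^2/2$. The maximum principle thus gains a full logarithm.

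## V. Conclusion

As $N\to\infty$, barycentric fusion preserves spectral similarity up to a bounded factor exactly when $\delta\log\log N$ stays bounded away from $\pi^2/2$ from below. Since $\log\log N$ grows slowly, this is a strong guarantee for nearly homogeneous sources, however ill-conditioned they are. No guarantee independent of $N$ is possible, even under a common topology.

The constants $C$ and $\delta_0$ have not been optimized. The extremal graphs are very large and dense, and we make no claim about typical data. The lower bounds concern the nominal covariance and its inverse. They do not show that the sign-constrained estimator $\hat L$ fails above the threshold.

### Future Directions

The estimator $\hat L$ depends on $\bar\Sigma$ only through the variances of differences between two nodes. It remains to decide whether these particular variances can collapse for small fixed $\delta$. It would also be useful to find the threshold for bounded-degree graphs, and to remove the factor $\delta^4$ in Corollary IV.1.

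## Appendix A: Proof of Lemma III.1

*Step 1 (multipliers).* Diagonalize $G=\operatorname{diag}(g_j)$ and put $s_{jk}=\frac12\log(g_k/g_j)$. For a function $\varphi(s)$, let $\varphi[X]$ be the matrix with entries $\varphi(s_{jk})X_{jk}$. If $\varphi(s)=\int e^{isy}k(y)\,dy$, then
$$\varphi[X]=\int G^{-iy/2}XG^{iy/2}k(y)\,dy,\qquad\|\varphi[X]\|\le\|k\|_{L^1}\|X\|.$$
This technique is standard [19, Ch. 5].

For $0<x<1$, the functions $\cosh(xs)/\cosh s$ and $\sinh(xs)/\sinh s$ have the respective kernels [20, Sec. 3.981]
$$k_x(y)=\frac{\cos(\pi x/2)\cosh(\pi y/2)}{\cosh\pi y+\cos\pi x},\qquad\frac{\sin\pi x}{2(\cosh\pi y+\cos\pi x)}.$$
Both are positive, with integrals $1$ and $x$.

The denominator of $k_x$ is $2(\cosh^2(\pi y/2)-\sin^2(\pi x/2))$, so $k_x$ decreases in $|y|$. Hence $\|k_x'\|_{L^1}=2k_x(0)=\sec(\pi x/2)$. Integration by parts gives
$$\Bigl\|\frac{s\cosh(xs)}{\cosh s}[X]\Bigr\|\le\sec(\pi x/2)\,\|X\|. \tag{9}$$

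*Step 2 (a boundary value problem).* For real $x$, define
$$P(x)=\tfrac12\bigl(U(x)+U(x)^{-T}\bigr),\qquad H(x)=\tfrac12\bigl(U(x)-U(x)^{-T}\bigr).$$
The singular value decomposition of $U(x)$ shows that $\sigma_{\min}(P(x))\ge1$ and $\|H(1)\|\le\sinh(\delta/2)$. Since $U(0)=V$, both $\|P(0)-I\|$ and $\|H(0)\|$ are $O(\delta)$.

The entries of $U(x)$ and $U(x)^{-T}$ are $e^{xs_{jk}}V_{jk}$ and $e^{-xs_{jk}}(V^{-T})_{jk}$. Thus $P'=s[H]$ and $H'=s[P]$. Solving entrywise gives
$$P(x)=I+\frac{\cosh((1-x)s)}{\cosh s}[P(0)-I]+\frac{\sinh(xs)}{\cosh s}[H(1)], \tag{10}$$
$$H(x)=\frac{\sinh((1-x)s)}{\sinh s}[H(0)]+\frac{\sinh(xs)}{\sinh s}[H(1)].$$
By Step 1, $H(x)$ and the middle term of (10) have norm $O(\delta)$ on $[0,1]$.

At $x=1$, both multipliers in (10) have modulus at most one. Therefore
$$\|U(1)-I\|_F\le\|P(0)-I\|_F+2\|H(1)\|_F\le C\delta\sqrt d.$$

*Step 3 (the angle).* Consider the curve
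$$\gamma(x)=v+\frac{\sinh(xs)}{\cosh s}[H(1)]\,v,\qquad0\le x\le1-\theta.$$
It starts at $v$. By Step 2 it is within $O(\delta)$ of both $P(x)v$ and $U(x)v$. In particular, $\|\gamma(x)\|\ge1-O(\delta)$. By (9), its length is at most
$$\sinh\frac\delta2\int_0^{1-\theta}\sec\frac{\pi x}2\,dx=\frac2\pi\sinh\frac\delta2\,\log\cot\frac{\pi\theta}4\le\alpha+O(\delta).$$
It follows that $\|\gamma\|\le3$. The angle between $\gamma(1-\theta)$ and $v$ is at most $\int\|\gamma'\|/\|\gamma\|\le\alpha+O(\delta)$. Since $\cos\alpha\ge0$, we get $v^T\gamma(1-\theta)\ge\cos\alpha-O(\delta)$, which proves (4). $\square$

## Appendix B: Proof of Lemma IV.1

Put $\rho=e^{5/\delta}$. We choose absolute constants $C_0$, then $c_0$, then $\delta_0$. Since $\pi^2/2<5$, we may assume $\theta\ge4/\rho$.

*Step 1 (a rational function of nearly constant modulus).* Let
$$n=\lceil5\delta^{-3}\rceil,\qquad t_k=1-(1-\delta^2)^k,\qquad a=\frac{2\delta}\pi(1-C_0\delta).$$
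Then $e^{-6/\delta}\le1-t_n\le1/\rho$. Define
$$p(z)=\prod_{k=0}^{n-1}\bigl(1+t_k^2z^2+a(t_{k+1}-t_k)z\bigr),\qquad h(z)=\frac{p(z)}{p(-z)}.$$

Let $|z|\le1$. Since $|1+t^2z^2|\ge1-t$ and $t_{k+1}-t_k=\delta^2(1-t_k)$, the numbers
$$u_k=\frac{a(t_{k+1}-t_k)z}{1+t_k^2z^2}$$
satisfy $|u_k|\le\delta^3$. Each factor of $p$ therefore has modulus between $e^{-6/\delta}/2$ and $3$, and
$$\bigl|\log|p(z)|\bigr|=O(\delta^{-4}). \tag{11}$$

We have $\log h=\sum_k\log\frac{1+u_k}{1-u_k}=2\sum_ku_k+O(n\delta^9)$. Here $\sum_k u_k/a$ is a Riemann sum for $\int_0^{t_n}z(1+t^2z^2)^{-1}dt=\arctan(t_nz)$. The integrand has $t$-derivative at most $2/(1-t)^2$ in modulus, so each interval contributes an error $O(\delta^4)$. As $0<a\le\delta$,
$$\log h(z)=2a\arctan(t_nz)+O(\delta^2), \tag{12}$$
with a constant independent of $C_0$. On the unit disc, $|\operatorname{Re}\arctan|\le\pi/4$. A large $C_0$ therefore gives
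$$\bigl|\log|h(z)|\bigr|\le\delta-\delta^2\qquad(|z|\le1). \tag{13}$$

On the imaginary axis the $u_k$ are imaginary, so $h(iy)=e^{i\beta(y)}$ with $\beta$ real and continuous and $\beta(0)=0$. Since $1-t_n(1-\theta)\le2\theta$, equation (12) gives
$$\beta(1-\theta)\ge a\log\frac1{2\theta}-O(\delta^2)\ge2\alpha-\pi C_0\delta+\frac\delta\pi\log\frac1{2c_0}-O(\delta^2).$$
For small $c_0$, this is at least $2\alpha$. Hence $h(iy)=e^{2i\alpha}$ for some $y\in[0,1-\theta]$.

*Step 2 (the matrices).* Let $J$ be the adjacency matrix of the path on $K$ vertices, divided by $\rho+\rho^{-1}$. Put $W=\Lambda J\Lambda^{-1}$. This is a convex combination of the two truncated shifts, so $\|W\|\le1$. We use von Neumann's inequality [21, Ch. 1]: $\|g(W)\|\le\max_{|z|\le1}|g(z)|$ for every $g$ analytic near the closed disc.

Define
$$Q_1=p(J)\Lambda^2p(J),\qquad Q_2=p(-J)\Lambda^2p(-J),\qquad T=h(J).$$
The spectrum of $J$ lies in $[-1,1]$, where $h>0$. Thus $T\succ0$, and $TQ_2T=Q_1$ shows that $T=Q_1\#Q_2^{-1}$.

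With $B=\Lambda p(J)=p(W)\Lambda$, we have
$$Q_1=B^TB,\qquad BTB^{-1}=h(W),\qquad Q_2=B^Th(W)^{-T}h(W)^{-1}B.$$
Applying von Neumann's inequality to $h^{\pm1}$ and using (13) gives $Q_1\approx_{2\delta-2\delta^2}Q_2$. Applying it to $p(z)^{\pm1}$ and $p(-z)^{\pm1}$ and using (11) gives $\Gamma^{-1}\Lambda^2\preceq Q_m\preceq\Gamma\Lambda^2$ with $\log\Gamma=O(\delta^{-4})$. Both matrices have bandwidth $b=4n$. The pair is therefore admissible with cost $O(\delta^{-4})$, and
$$\chi(Q_1,Q_2)=\tfrac12\sigma_{\min}(I+h(W)). \tag{14}$$

*Step 3 (an approximate eigenvector).* Let $r_-<0<r_+$ be the roots of $r^2=y(1+\rho^{-2})r+\rho^{-2}$. Then
$$|r_-|\le r_+\le y+2/\rho\le1-\theta/2.$$
The sequence $\xi_j=i^{j-1}(r_+^j-r_-^j)/(r_+-r_-)$ satisfies $\xi_0=0$, $\xi_1=1$ and
$$\rho\xi_{j+1}+\rho^{-1}\xi_{j-1}=iy(\rho+\rho^{-1})\xi_j.$$
For $\xi=(\xi_1,\dots,\xi_K)$, only the last entry of $(W-iyI)\xi$ can be nonzero. Hence
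$$\|(W-iyI)\xi\|\le|\xi_{K+1}|\le r_+^K\le e^{-\theta K/2}\|\xi\|.$$

The function $(h(z)-h(iy))/(z-iy)$ is analytic near the closed disc and bounded by $3/\theta$ on its boundary. Von Neumann's inequality gives
$$\|h(W)\xi-e^{2i\alpha}\xi\|\le3\theta^{-1}e^{-\theta K/2}\|\xi\|.$$
The lemma follows from (14) and $|1+e^{2i\alpha}|=2\cos\alpha$. $\square$

## Appendix C: Proof of Lemma IV.2

The construction imitates an Ornstein–Uhlenbeck generator, which acts on linear functions as a prescribed matrix. We build countable networks with exactly this property, and then approximate them by finite graphs.

*Step 1 (splitting into windows).* For $1\le j\le K$, let $\Pi_j$ project onto the coordinates in the window $\{j,\dots,\min(j+b,K)\}$. Put
$$\eta_j=\frac{\delta^2\rho^{-2(j+b)}}{(b+1)\Gamma},\qquad S=\sum_j\eta_j\Pi_j.$$
Then $S\preceq\delta^2\Gamma^{-1}\Lambda^2\preceq\delta^2Q_m$. Since $(1-\delta^2)^{-1}<e^{2\delta^2}$, each of $Q_1-S$ and $Q_2-S$ is strictly less than $e^{2\delta}$ times the other. The equations
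$$Q_1-S=e^\delta A_++e^{-\delta}A_-,\qquad Q_2-S=e^{-\delta}A_++e^\delta A_-$$
therefore have positive definite solutions $A_\pm\preceq\Gamma\Lambda^2$ of bandwidth $b$.

Cholesky factorization preserves bandwidth. Thus $A_\pm=\sum_ja_j^\pm(a_j^\pm)^T$, where $a_j^\pm\ne0$ is supported in window $j$ and
$$\|a_j^\pm\|^2\le\operatorname{tr}(\Pi_jA_\pm)\le(b+1)\Gamma\rho^{-2j}\le e^{O(\ell)}\eta_j. \tag{15}$$
Write $t_1^\pm=e^{\pm\delta}$ and $t_2^\pm=e^{\mp\delta}$, and put $B_{m,j}=\sum_\pm t_m^\pm a_j^\pm(a_j^\pm)^T$. Then
$$Q_m=\sum_j(B_{m,j}+\eta_j\Pi_j).$$

*Step 2 (networks with approximately linear drift).* Let $Y\sim\mathcal N(0,I_K)$, and let $X=[Y]$ be its coordinatewise rounding to the nearest point of $\gamma\mathbb Z^K$. The mesh $\gamma\le1/2$ is chosen in Step 3. Denote the law of $X$ by $\mu$. Its coordinates are independent and symmetric, with bounded fourth moments, $\mathbb E|X_1|\ge1/2$, and common variance $\sigma^2\ge1/4$.

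For a symmetric function $q$ on pairs of lattice points, define its *rate* and its *drift* by
$$\sup_x\frac1{\mu(x)}\sum_{x'}|q(x,x')|,\qquad d_q(x)=\frac1{\mu(x)}\sum_{x'}q(x,x')(x-x').$$
If the rate is finite, symmetry gives
$$\mathbb E\,d_q(X)=0,\qquad\mathbb E[d_q(X)X^T]=\tfrac12\sum_{x,x'}q(x,x')(x-x')(x-x')^T. \tag{16}$$

We use two kinds of networks. First, let $q_j^0$ be the joint law of $X$ and the vector obtained by independently resampling its coordinates in window $j$. It is symmetric, with rate $1$ and drift $\Pi_jx$.

Second, for $a\neq0$ supported in window $j$, let $R_a=I-2aa^T/\|a\|^2$ and
$$q_a(x,x')=\tfrac12\|a\|^2\,\mathbb P\bigl([Y]=x,\ [R_aY]=x'\bigr).$$
This is symmetric because $(Y,R_aY)$ is exchangeable. Its rate is $\|a\|^2/2$, and its drift is
$$aa^Tx+\tfrac12\|a\|^2\,\mathbb E\bigl[R_ax-[R_aY]\,\big|\,X=x\bigr].$$
The conditional expectation is supported in window $j$, depends only on $\Pi_jx$, and has norm at most $\gamma\sqrt{b+1}$.

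*Step 3 (exact correction of the drift).* Fix $m\in\{1,2\}$ and $j$. The network $\sum_\pm t_m^\pm q_{a_j^\pm}$ has drift $B_{m,j}x+r(x)$, where $r$ is supported in window $j$ and depends only on $\Pi_jx$. By (15), $\sup\|r\|\le e^{O(\ell)}\gamma\eta_j$.

By (16), $\mathbb E\,r(X)=0$ and $Z=\mathbb E[r(X)X^T]$ is symmetric. Moreover, $Z=\Pi_jZ\Pi_j$ and $\|Z\|\le2\sup\|r\|$. Define
$$g(x)=\frac{\Pi_j\operatorname{sgn}(x)}{\mathbb E|X_1|},$$
$$k_{m,j}(x,x')=r(x)^Tg(x')+g(x)^Tr(x')-g(x)^TZg(x').$$
The kernel $k_{m,j}$ is symmetric, and $|k_{m,j}|\le12(b+1)\sup\|r\|$. We can therefore choose one mesh $\gamma=e^{-O(\ell)}$ such that $|k_{m,j}|\le\delta\eta_j/2$ for all $m,j$.

Let $X'$ be obtained from a fixed $x$ by resampling window $j$. Since $\mathbb E\,g(X)=0$ and $\mathbb E[g(X)X^T]=\Pi_j$,
$$\mathbb E\,k_{m,j}(x,X')=0,\qquad\mathbb E[k_{m,j}(x,X')X']=r(x)+Z^Tg(x)-Zg(x)=r(x).$$
Thus $k_{m,j}q_j^0$ has drift $-r(x)$. Set
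$$q_m=\sum_j\Bigl(\sum_\pm t_m^\pm q_{a_j^\pm}+(\eta_j+k_{m,j})q_j^0\Bigr),\qquad q_0=\sum_j\Bigl(\sum_\pm q_{a_j^\pm}+\eta_jq_j^0\Bigr).$$
These networks are nonnegative, have rate $e^{O(\ell)}$, and satisfy
$$e^{-\delta}q_0\le q_m\le e^\delta q_0,\qquad d_{q_m}(x)=Q_mx\quad(m=1,2). \tag{17}$$

*Step 4 (finite graphs).* Independence and the Gaussian tail give $\sum_x\sqrt{\mu(x)}\le(C/\gamma)^{K/2}$. Choose $\Delta=e^{C'K\ell}$ larger than this sum, the three rates, the norms $\|Q_m^{\pm1}\|$, the number $e^K$, and a sufficiently large absolute constant. Assume $N\ge\Delta^{80}$, which fixes the constant in the lemma.

Create $n_x=\lfloor N\mu(x)\rfloor$ copies of each lattice point $x$. This gives at most $N$ nodes. The relative deficit $\epsilon(x)=1-n_x/(N\mu(x))$ lies in $[0,1]$, and
$$\bar\epsilon:=\mathbb E\,\epsilon(X)\le\sum_x\min\{\mu(x),1/N\}\le N^{-1/2}\sum_x\sqrt{\mu(x)}\le\Delta^{-39}.$$
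For $m=0,1,2$, join copies of distinct points $x,x'$ with weight $q_m(x,x')/(N\mu(x)\mu(x'))$. The resulting Laplacians $L_m^\circ$ have weighted degrees at most $\Delta$, so $\|L_m^\circ\|\le2\Delta$.

For $\xi\in\mathbb R^K$, let $F\xi$ take the value $\xi^Tx/(\sigma\sqrt N)$ on each copy of $x$. Since $n_{-x}=n_x$, we have $F\xi\perp\mathbf 1$. Also $F^TF=I-\sigma^{-2}\mathbb E[\epsilon(X)XX^T]$, so Cauchy–Schwarz gives $\|F^TF-I\|\le C\bar\epsilon^{1/2}$.

For $m=1,2$, equation (17) shows that $(L_m^\circ F-FQ_m)\xi$ has the value
$$-\frac1{\sigma\sqrt N\mu(x)}\sum_{x'}\epsilon(x')q_m(x,x')\,\xi^T(x-x')$$
at a copy of $x$. For unit $\xi$ we have $\mathbb E(\xi^TX)^4\le C$. Two applications of Cauchy–Schwarz give
$$\|(L_m^\circ F-FQ_m)\xi\|^2\le C\Delta\sum_{x,x'}q_m(x,x')\epsilon(x')^2\bigl(\xi^T(x-x')\bigr)^2\le C\Delta^2\bar\epsilon^{1/2}.$$
The isometry $\hat F=F(F^TF)^{-1/2}$ therefore satisfies
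$$\|L_m^\circ\hat F-\hat FQ_m\|\le C\Delta\bar\epsilon^{1/4}\le\Delta^{-8}. \tag{18}$$

Finally, add the same uniformly weighted complete graph to all three graphs, so that $L_m=L_m^\circ+\Delta^{-4}I$ on $\mathbf 1^\perp$. The graphs are now connected, and they are edgewise $\delta$-similar by (17). Their spectra lie in $[\Delta^{-4},3\Delta]$, so $\kappa\le N$.

*Step 5 (transfer of $\chi$).* Suppose that $A_1\approx_1A_2$ and $A_m'\approx_\varepsilon A_m$ for $m=1,2$, with $\varepsilon\le1$. Monotonicity of the geometric mean gives $\|T\|\le2$ and $T'\approx_\varepsilon T$ for the corresponding maps. Hence $T'-T$ has operator norm at most $C\varepsilon\sqrt{\kappa(A_1)}$ with respect to $\|\cdot\|_{A_1}$.

Replacing this norm by $\|\cdot\|_{A_1'}$ changes the ratio defining $\chi$ by a factor at most $e^\varepsilon$. Testing on an eigenvector of $T$ gives $\chi(A_1,A_2)\le2$. Consequently
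$$\chi(A_1',A_2')\le\chi(A_1,A_2)+C\varepsilon\sqrt{\kappa(A_1)}. \tag{19}$$

Let $\tilde L_m$ be the block diagonal part of $L_m$ with respect to the range of $\hat F$ and its orthogonal complement in $\mathbf 1^\perp$. Its spectrum also lies in $[\Delta^{-4},3\Delta]$, and $\tilde L_1\approx_{2\delta}\tilde L_2$. Its first block is $\tilde Q_m=\hat F^TL_m\hat F$. By (18),
$$L_m\approx_{O(\Delta^{-4})}\tilde L_m,\qquad\tilde Q_m\approx_{O(\Delta^{-3})}Q_m.$$
The geometric mean acts blockwise, so $\chi(\tilde L_1,\tilde L_2)\le\chi(\tilde Q_1,\tilde Q_2)$. Applying (19) twice gives
$$\chi(L_1,L_2)\le\chi(Q_1,Q_2)+O(\Delta^{-2})+O(\Delta^{-3/2})\le\chi(Q_1,Q_2)+e^{-K}.\qquad\square$$
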